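# Shuffling Overlapping Datasets: Tight Convergence Bounds and Speedup Within One Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

Machines that hold the same dataset can speed up distributed Random Reshuffling by synchronizing their permutations. We ask what can be gained when the datasets only **overlap**, in an arbitrary pattern. We propose **spread shuffling**, which builds the permutations from sample identifiers alone. Suppose that sample $j$ is stored $r_j$ times, and that $K$ epochs use $T$ gradients in total. For smooth Polyak–Łojasiewicz objectives with condition number $\kappa$, the noise term of the minibatch method then scales as $T^{-2}\sum_j\min\{1,r_jK/\kappa\}$, wherever the copies are stored. The bound needs about $\kappa/r$ epochs instead of $\kappa$, where $r$ is the average of the $r_j$, so one epoch can suffice. A lower bound for arbitrary permutations and constant step-sizes matches it up to logarithms, for every placement without extremely frequent samples. Finally, we show that a shared random seed cannot replace knowledge of the overlap.

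## 1 Introduction

In distributed training, $M$ machines with $N$ samples each communicate once every $B$ gradient evaluations. Each machine usually visits its samples in a fresh random order every epoch. This gives **minibatch Random Reshuffling (RR)** if the server averages gradients, and **local RR** if it averages locally updated models.

On one machine, $K$ epochs of RR give an error of order $1/(NK^2)$, against $1/(NK)$ for sampling with replacement (Ahn et al., 2020; Mishchenko et al., 2020). In the worst case this advantage appears only once $K$ exceeds the condition number $\kappa$ (Safran & Shamir, 2021).

Our starting point is the work of Yun et al. (2022). They prove that independent shuffles on $M$ machines give the rate $1/(MNK^2)$ for $K\gtrsim\kappa$. They also introduce synchronized shuffling (SyncShuf), in which the machines use cyclic shifts of one permutation. If the $i$-th samples of all machines nearly coincide for every $i$, the rate becomes $1/(M^2NK^2)$.

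Between disjoint and identical datasets lie replicated shards, corpora collected from common sources, and data with heavy-tailed repetition. Two machines may then share very little, although a typical sample is stored many times. *How much is such overlap worth, and does the answer depend on who shares what with whom?*

### 1.1 Our contributions

- In Section 3, we analyze minibatch and local RR with **spread shuffling** (Theorems 1–3). If samples are stored $r$ times on average, both the minibatch error bound and the required number of epochs fall by a factor $r$. Uneven multiplicities can lower the error further.
- In Section 4, we prove a matching lower bound for the minibatch method, including the dependence on $\kappa$ (Theorem 4). It holds for each placement separately, even if the permutations are chosen with full knowledge of the losses.
- In Section 5, we show that machines that know only their own samples and a common seed can miss the entire factor $M$ (Theorem 5).

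Appendix A compares these results with earlier work and credits the techniques we borrow.

## 2 Problem setup

**Notation.** Let $[a]=\{1,\dots,a\}$, $T=MNK$ and $H=\lceil\log_2(MN)\rceil$. We assume that $N\ge2$ and that $B$ divides $N$. The symbol $\tilde O$ hides universal constants and powers of $\log T$. So do $\lesssim$ and $\gtrsim$ in the main text; in the proofs they hide only universal constants.

**Optimization task.** We minimize $F=\frac1M\sum_mF^m$, where $F^m=\frac1N\sum_if_i^m$. Each $f_i^m$ has an $L$-Lipschitz gradient. The objective has a finite infimum $F^*$ and satisfies the Polyak–Łojasiewicz (PŁ) condition $\|\nabla F\|^2\ge2\mu(F-F^*)$. We put $\kappa=L/\mu$. No convexity is assumed.

**Placements.** We call a pair $a=(m,i)$ a *copy* and write $f_a=f_i^m$. Its *label* $\ell(a)\in[D]$ says which of $D$ distinct samples it represents. The map $\ell$ is the *placement*. Label $j$ has $r_j\ge1$ copies, and a machine may hold several of them. Define

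$$r=\frac{MN}{D},\qquad D_{\rm eff}=\sum_{j=1}^D\min\Big\{1,\frac{r_jK}{\kappa}\Big\}.$$

**Algorithms.** Let $a(m,t)$ be the copy used by machine $m$ at step $t\in\{0,\dots,NK-1\}$. Each copy is used once per epoch. With $\beta(t)=B\lfloor t/B\rfloor$, both methods take the form

$$x_{t+1}=x_t-\frac\gamma M\sum_{m=1}^M\nabla f_{a(m,t)}(x_t^m),$$

where

$$x_t^m=\begin{cases}x_{\beta(t)}&\text{(minibatch)},\\ x_{\beta(t)}-\gamma\sum_{s=\beta(t)}^{t-1}\nabla f_{a(m,s)}(x_s^m)&\text{(local)}.\end{cases}$$

The server forms $x_t$ only when $B$ divides $t$. The usual minibatch step-size is $\eta=B\gamma$.

Spread shuffling halves the epoch recursively. At each split, it divides the copies of each label between the halves nearly in proportion.

> **Algorithm 1 (SpreadShuf).** In each epoch, call Split on its $N$ steps and all $MN$ copies.
>
> **Split$(I,A)$.** Here $I$ is an interval of steps, and $A$ contains $|I|$ copies from each machine.
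>
> 1. If $|I|=1$, assign these copies to that step and return.
> 2. Let $I^-$ be the first $\lfloor|I|/2\rfloor$ steps of $I$, and $I^+$ the rest. Set $y_a=|I^-|/|I|$ for $a\in A$. Regard each copy with $0<y_a<1$ as an edge between its machine and its label.
> 3. While this bipartite multigraph has a cycle of at most $4H$ edges, make a *cycle move* along the vector with alternating signs $\pm1$ on that cycle. Two parallel edges count as a cycle.
> 4. While an edge remains, take two edges $a,b$ at one machine and make a *pair move* along $e_a-e_b$.
> 5. Call Split$(I^-,\{a:y_a=1\})$, then Split$(I^+,\{a:y_a=0\})$.
>
> **A move along $s$.** Take the largest $\alpha_+,\alpha_->0$ for which $y+\alpha_+s$ and $y-\alpha_-s$ lie in $[0,1]^A$. Go to the first point with probability $\alpha_-/(\alpha_++\alpha_-)$, and otherwise to the second.

Every move has mean zero, removes at least one edge, and preserves each machine's integer sum of the $y_a$. A machine therefore never has exactly one edge, and the procedure ends in polynomial time. The machines upload their labels once and receive one permutation per epoch.

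**Assumption 1 (Intra-machine deviation).** $\|\nabla f_i^m(x)-\nabla F^m(x)\|\le\nu$ for all $m,i,x$.

**Assumption 2 (Deviation between copies).** $\|\nabla f_a(x)-\nabla f_b(x)\|\le2\lambda$ for all $x$ whenever $\ell(a)=\ell(b)$. Exact copies have $\lambda=0$.

**Assumption 3 (Inter-machine deviation).** $\frac1M\sum_m\|\nabla F^m(x)\|\le\tau+\rho\|\nabla F(x)\|$ for all $x$, where $\tau\ge0$ and $\rho\ge1$.

Assumptions 1 and 3 are those of Yun et al. (2022). We use Assumption 3 only for local RR.

**Definition 1 (Function class).** $\mathcal F_\ell(L,\mu,\nu,\lambda)$ is the set of the problems above that have placement $\ell$ and satisfy Assumptions 1 and 2.

## 3 Convergence analysis of spread shuffling

Throughout this section, $\gamma=\frac{4\log T}{\mu NK}$, and $c$ is a sufficiently large universal constant.

### 3.1 Upper bound for minibatch RR

**Theorem 1 (Upper bound for minibatch RR with SpreadShuf).** *Let $\ell$ be any placement and $F\in\mathcal F_\ell(L,\mu,\nu,0)$. Suppose that*

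$$K\ge c\kappa\Big(\frac Hr+\frac BN\Big)\log T,$$

*and that either $K\ge4\log T$ or $F$ has a unique minimizer. Then*

$$\mathbb E[F(x_{NK})]-F^*\le\frac{F(x_0)-F^*}{T^2}+\tilde O\Big(\frac{L^2}{\mu^3}\frac{\nu^2D_{\rm eff}}{T^2}\Big).\tag{1}$$

*Proof.* See Appendix B. When $K\ll\kappa$, an epoch is too long to be treated as one gradient step, so we use windows of about $1/(\gamma L)$ steps. The difficulty is that the current iterate depends on the splits that determined the contents of its window. However, the error of each split is a combination of at most $2D$ gradient differences, so it has a small Lipschitz constant. This lets us evaluate it at a point that does not depend on that split. ∎

Since $D_{\rm eff}\le D$, the last term of (1) is $\tilde O\big(\frac{L^2\nu^2}{\mu^3\,r\,MNK^2}\big)$. The cases $r=1$ and $r=M$ give the two rates of Yun et al. (2022). The bound depends on the placement only through the multiplicities, and does not depend on heterogeneity.

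**Can one epoch be enough?** Yes. If $r\gtrsim\kappa$, $N/B\gtrsim\kappa$ and the minimizer is unique, Theorem 1 applies with $K=1$. By contrast, independent shuffles can have error $\Omega(\nu^2/(\mu T))$ in this regime, even on identical datasets (Yun et al., 2022, Theorem 3).

**Heavy-tailed repetition.** Suppose that $r_j\asymp(D/j)^\alpha$ for a fixed $\alpha>1$, and that Theorem 1 applies with $K=1$. Then $T\asymp D^\alpha$ and $D_{\rm eff}\asymp(T/\kappa)^{1/\alpha}$. The last term of (1) becomes

$$\tilde O\Big(\frac{\nu^2}{\mu}\Big(\frac\kappa T\Big)^{2-1/\alpha}\Big).$$

The standard with-replacement rate for PŁ functions is $\frac{\nu^2}{\mu}\cdot\frac\kappa T$.

**Why not delete the duplicates?** If all $r_j$ equal a divisor $r$ of $N$, Hall's theorem lets the machines divide the distinct samples evenly. Ordinary RR on the reduced datasets then gives the same rate. With unequal multiplicities, deletion changes the objective. Restoring it by weights multiplies the smoothness constant and gradient of sample $j$ by $r_j/r$, which can be very large.

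### 3.2 Upper bound for local RR

**Theorem 2 (Upper bound for local RR with SpreadShuf).** *Let $F\in\mathcal F_\ell(L,\mu,\nu,0)$ satisfy Assumption 3. Suppose that*

$$K\ge c\kappa\Big(\frac Hr+\frac{\rho B}N+\sqrt{\frac BN}\Big)\log T,$$

*and that either $K\ge4\log T$ or $F$ has a unique minimizer. Then*

$$\mathbb E[F(x_{NK})]-F^*\le\frac{F(x_0)-F^*}{T^2}+\tilde O\Big(\frac{L^2}{\mu^3}\Big(\frac{\nu^2D_{\rm eff}}{T^2}+\frac{\nu^2B+\tau^2B^2}{N^2K^2}\Big)\Big).\tag{2}$$

*Proof.* See Appendix B. A move changes at most two coordinates on any one machine. Coordination therefore costs only a constant factor in the variance of that machine's partial sums. ∎

The two extra terms are the local-update terms of Yun et al. (2022). The bound matches (1) when $B\lesssim D_{\rm eff}/M^2$ and $\tau B\lesssim\nu\sqrt{D_{\rm eff}}/M$.

### 3.3 Upper bounds for approximate copies

**Theorem 3 (Approximate copies).** *Let $F\in\mathcal F_\ell(L,\mu,\nu,\lambda)$, and use SpreadShuf. For minibatch RR, suppose that $K\ge c\kappa\log T$. For local RR, suppose that Assumption 3 holds and $K\ge c\rho\kappa\log T$. Then (1) and (2), respectively, hold with the additional term*

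$$\tilde O\Big(\frac{L^2}{\mu^3}\frac{\lambda^2}{MNK^2}\Big).$$

The proof is also in Appendix B. The setting of SyncShuf is $\ell(m,i)=i$, for which Yun et al. (2022) obtain a $\lambda$-term of order $\lambda^2/(MK^2)$. Ours is smaller by a factor $N$.

## 4 Matching lower bound

Call label $j$ *light* if $r_j\le N/(2B)$, that is, if it has at most one copy per two communication rounds. Let $D_{\rm light}$ be the sum defining $D_{\rm eff}$, restricted to light labels.

**Theorem 4 (Lower bound for every placement).** *Suppose that $\kappa\ge128$, $NK/B\ge\kappa$ and $D_{\rm light}\ge1$. There are a problem in $\mathcal F_\ell(L,\mu,\nu,0)$ on $\mathbb R^{D+3}$, with a unique minimizer, and a starting point with the following property. For every constant step-size and every sequence of permutations, the minibatch method satisfies*

$$F(x_{NK})-F^*\ge\frac{F(x_0)-F^*}{5}=\Theta\Big(\frac{L^2}{\mu^3}\frac{\nu^2D_{\rm light}}{T^2}\Big).$$

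*Proof.* See Appendix C. Every label occurs an integer number of times in any run of rounds, which forces the iterates to oscillate. The objective has a bottleneck narrower than this oscillation, and the iterates never pass it. ∎

If every label is light, then $D_{\rm light}=D_{\rm eff}\ge\sum_jr_jB/N=MB\ge1$. This is the case whenever $MB\le N/2$ and no machine holds the same sample twice. In general, fewer than $2MB$ labels are not light, so (1) is also tight whenever $D_{\rm eff}\ge4MB$.

Some exclusion of frequent labels is necessary. With identical datasets and $M=N/B$, cyclic shifts make every round a full gradient step.

**The threshold $\kappa/r$ is tight.** Suppose that all labels are light with $r_j=r$, and that $\kappa B/N\le K\le\kappa/r$. Then $D_{\rm light}=T/\kappa$, and Theorem 4 gives $\Omega(L\nu^2/(\mu^2T))$. Below the threshold, no ordering improves on the with-replacement rate.

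## 5 Blind shuffling: why a shared seed is not enough

SyncShuf needs only shared randomness, whereas SpreadShuf reads the placement. Call a scheme *blind* if each machine's orders depend only on its index, its own set of labels, and a shared random seed independent of the data. Independent RR is blind. So is SyncShuf when each machine indexes its samples by label or at random.

**Theorem 5 (Lower bound for blind schemes).** *Let $\kappa\ge128$ and $B\le N/2$. Give each machine an independent, uniformly random $N$-subset of $2N$ labels. To each resulting placement $\ell$ one can attach a problem in $\mathcal F_\ell(L,\mu,\nu,0)$, with $F(x_0)-F^*=5\nu^2/\mu$, so that the following holds. For every blind scheme and every constant step-size, the minibatch method satisfies*

$$\mathbb E[F(x_{NK})]-F^*=\Omega\Big(\frac{\nu^2}{\mu MNK^2}\Big),$$

*where the expectation is over the placement and the seed.*

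The proof is in Appendix D. These placements have $r\ge M/2$. For fixed $\kappa$ and large $K$, uploading the labels once therefore improves the error by a factor $M$, up to logarithms.

## 6 Conclusion

For the minibatch method, the value of overlap is determined by how often each sample is stored. Spread shuffling attains this value without examining gradients, and can do so long before $K$ reaches $\kappa$. Our upper bounds hold in expectation, and our lower bounds concern constant step-sizes. We have not proved upper bounds for $K\ll\kappa/r$, or matching lower bounds for Theorems 2 and 3.

## A Comparisons with existing results

**Random permutations.** The closest results are those of Yun et al. (2022), whose upper bounds hold with high probability. The survey of Emmanouilidis (2027) lists their bounds as the only matching pairs for distributed reshuffling. For convex components on one machine, Liu (2026) allows step-sizes of order $1/L$. The improvement in order over sampling with replacement still requires many epochs there.

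**Gradient-based orders.** GraB (Lu et al., 2022a) and its distributed version (Cooper et al., 2023) attain $\tilde O(T^{-2})$ in the large-epoch regime, with dimension-dependent constants. Carrell et al. (2025) give bounds in terms of the approximate rank of the gradients. With exact copies, the gradients at any one point span at most $D$ dimensions, so a rate $D/T^2$ is natural for such methods when $K\gtrsim\kappa$. They order each epoch using individual gradients from the previous one. Theorem 1 uses no gradients for ordering, applies in the first epoch, and replaces $D$ by $D_{\rm eff}$.

**Lower bounds.** Rajput et al. (2022) use a high-dimensional construction against arbitrary permutations on one machine. Cha et al. (2023) improve their bound to order $1/(NK)^2$. Neither work considers placements. Turning oscillation into drift, and treating step-size ranges separately, follow Rajput et al. (2020) and Yun et al. (2022).

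**Techniques.** Our moves are those of dependent rounding (Gandhi et al., 2006). The two phases mirror the cube method (Deville & Tillé, 2004), and the use of short cycles to control variance is taken from Chu et al. (2018). Recursive halving is standard in discrepancy theory. Analyses over windows set by the step-size appear in Lu et al. (2022b), and with restarted virtual iterates in Koloskova et al. (2024). Our analysis adds control of the dependence between the iterates and the coarse splits.

## B Proofs of upper bounds

### B.1 Proof outline

We write the method as inexact gradient descent, bound its error in a weighted norm, and absorb part of that error into the descent.

The calls to Split in an epoch form a binary tree of intervals, which we call *nodes*. A node at depth $l$ has length $\lfloor n_l\rfloor$ or $\lceil n_l\rceil$, where $n_l=N2^{-l}$. Each step lies in at most $H$ nodes that are split.

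Let $\mathcal G_I$ be the history of all moves before the call on $I$. All steps preceding $I$ have been assigned by then, so $x_s$ is $\mathcal G_I$-measurable for $s\le\min I$.

Put $g_t=\frac1M\sum_m\nabla f_{a(m,t)}$, and let $g_I$ be its average over $t\in I$. At a root, $g_I=\nabla F$. If $Y$ is the final vector $y$ in Split$(I,A)$, define

$$\xi_I=\frac1M\sum_{a\in A}\Big(Y_a-\frac{|I^-|}{|I|}\Big)\nabla f_a.$$

Then

$$g_{I^-}=g_I+\frac{\xi_I}{|I^-|},\qquad g_{I^+}=g_I-\frac{\xi_I}{|I^+|}.\tag{3}$$

Finally, let

$$V(w)=\nu^2\sum_j\min\{1,r_jw/N\}+H\lambda^2Mw.$$

This function is nondecreasing, and $V(kw)\le kV(w)$ for $k\ge1$. The next two lemmas are proved in Appendix B.3.

**Lemma 6 (One split).** *If $x$ is $\mathcal G_I$-measurable, then $\mathbb E[\xi_I(x)\mid\mathcal G_I]=0$ and $\mathbb E\|\xi_I(x)\|^2\le2V(|I|)/M^2$. If $\lambda=0$, then $\xi_I$ is always $(4LD/M)$-Lipschitz.*

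**Lemma 7 (One machine).** *Let $\mathcal T$ be a fixed set of steps in one epoch, and let $x$ be determined before that epoch. For every $m$,*

$$\mathbb E\Big\|\sum_{t\in\mathcal T}\big(\nabla f_{a(m,t)}(x)-\nabla F^m(x)\big)\Big\|^2\le2\nu^2|\mathcal T|.$$

We also use the error bound $\|\nabla F(x)\|\ge\mu\operatorname{dist}(x,\arg\min F)$ for smooth $\mu$-PŁ functions (Karimi et al., 2016, Theorem 2 and its proof).

### B.2 Proof of Theorems 1–3

Let $n=NK$ and $\theta=4/c\le1/4$. Hidden constants do not depend on $\theta$ until we fix it at the end. Since $\gamma LN=4\kappa\log T/K$ and $N/r=D/M$, the hypotheses of each theorem give the following.

- (a) $\gamma LB\le\theta$.
- (b) Either $\gamma LN\le\theta$, or $\lambda=0$ and $\gamma LHD/M\le\theta$.
- (c) Either $\gamma\mu N\le1$, or $F$ has a unique minimizer $x^*$.
- (d) For local RR, $\gamma L\rho B\le\theta$ and $\gamma^2L^2BN\le\theta$.

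Let $l_0\ge0$ be the least integer with $\gamma Ln_{l_0}\le2\theta$, and put $W=n_{l_0}$. If $l_0\ge1$, then $W>\theta/(\gamma L)\ge1$. In all cases $l_0\le H$, and the nodes at depth $l_0$ partition the steps. We call these nodes *windows*. Set

$$\Sigma^2=HV(W)/M^2.$$

**The method as inexact gradient descent.** For a step $t$, let $J$ be its window and $o$ the first step of $J$. Define

$$\delta_t=\gamma\sum_{s=o}^{t-1}(g_s-g_J)(x_o),\qquad\tilde x_t=x_t+\delta_t,\qquad\tilde x_n=x_n.$$

The sum over a complete window vanishes. Hence $\tilde x_{t+1}=\tilde x_t-\gamma v_t$ for every $t$, where

$$v_t=g_J(x_o)+\frac1M\sum_m\big(\nabla f_{a(m,t)}(x_t^m)-\nabla f_{a(m,t)}(x_o)\big).$$

By (3), $\delta_t/\gamma$ is a combination of the $\xi_I(x_o)$ over split nodes with $t\in I\subseteq J$. The coefficients are deterministic and lie in $[0,1]$. Lemma 6 shows that these terms are orthogonal in expectation. Since $|I|\le2W$,

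$$\mathbb E\|\delta_t\|^2\le4\gamma^2\Sigma^2.\tag{4}$$

Put $\varepsilon_t=v_t-\nabla F(\tilde x_t)$ and $\Delta_t=F(\tilde x_t)-F^*$. Smoothness and $\gamma L\le1/2$ give

$$\Delta_{t+1}\le\Delta_t-\frac\gamma2\|\nabla F(\tilde x_t)\|^2-\frac\gamma4\|v_t\|^2+\frac\gamma2\|\varepsilon_t\|^2.$$

For a random sequence $u$, define the norm

$$\|u\|_\omega^2=\frac{\gamma\mu}2\sum_{t=0}^{n-1}\Big(1-\frac{\gamma\mu}2\Big)^{n-1-t}\mathbb E\|u_t\|^2\le\max_t\mathbb E\|u_t\|^2.$$

All norms below are finite, because there are finitely many schedules. Let $G^2=\|\nabla F(\tilde x)\|_\omega^2+\|v\|_\omega^2$. Applying the PŁ condition to half of the gradient term and unrolling yields

$$\mathbb E\Delta_n\le\frac{\Delta_0}{T^2}+\frac1\mu\Big(\|\varepsilon\|_\omega^2-\frac{G^2}2\Big).\tag{5}$$

**Delays and anchor points.** Extend sequences by zero to negative times. Delaying a sequence by $i\le1/(\gamma\mu)$ steps multiplies its norm by at most $\sqrt2$, since $(1-\gamma\mu/2)^i\ge1/2$. The path length $P_t(h)=\gamma\sum_{1\le i\le h}\|v_{t-i}\|$ therefore satisfies

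$$\|P(h)\|_\omega\le\sqrt2\gamma hG\qquad\text{for }h\le1/(\gamma\mu).\tag{6}$$

For $l\le l_0$, let $I_l$ be the node at depth $l$ that contains $t$. Define the *anchor*

$$p_t^l=\begin{cases}x_{\min I_l}&\text{if }\gamma\mu n_l\le1,\\x^*&\text{otherwise.}\end{cases}$$

This is well defined by (c), and it is $\mathcal G_{I_l}$-measurable. Also $p_t^{l_0}=x_o$. In both cases,

$$\|\tilde x-p^l\|_\omega\le\sqrt2\gamma n_lG.\tag{7}$$

In the first case, $\tilde x$ and $x$ agree at step $\min I_l\ge t-n_l$, so (6) applies. In the second case, the error bound gives $\|\tilde x-x^*\|_\omega\le G/\mu\le\gamma n_lG$.

**Bounding the error.** Let $b_t=(g_J-\nabla F)(x_o)$ and $d_t=\frac1M\sum_m\|x_t^m-\tilde x_t\|$. Then

$$\|\varepsilon_t\|\le\|b_t\|+2L\|\tilde x_t-x_o\|+Ld_t.\tag{8}$$

By (7) with $l=l_0$, the middle term has norm $\lesssim\theta G$.

If $l_0=0$, then $b_t=0$. Otherwise the second alternative in (b) holds. For $l<l_0$ we have $|I_{l+1}|\ge n_l/4$, so (3) and Lemma 6 give

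$$\|b_t\|\le\sum_{l<l_0}\frac4{n_l}\Big(\|\xi_{I_l}(p_t^l)\|+\frac{4LD}M\|p_t^{l_0}-p_t^l\|\Big).$$

We apply Lemma 6 at the anchors, together with (7) and $V(n_l)\le V(W)n_l/W$:

$$\|b\|_\omega\lesssim\sum_{l<l_0}\Big(\frac{\sqrt{V(W)}}{M\sqrt{n_lW}}+\frac{\gamma LD}MG\Big)\lesssim\frac\Sigma W+\theta G\le\frac{\gamma L\Sigma}\theta+\theta G.$$

It remains to bound $d_t$. For minibatch RR, $d_t\le\|\delta_{\beta(t)}\|+P_t(B)$. By (4), (6) and (a),

$$L\|d\|_\omega\lesssim\gamma L\Sigma+\theta G.$$

For local RR, let $S_t^m=\sum_{s=\beta(t)}^{t-1}(\nabla f_{a(m,s)}-\nabla F^m)$, which is $2LB$-Lipschitz. In the formula for $x_t^m$, replace each evaluation point $x_s^m$ by $\tilde x_t$. Then replace $\tilde x_t$ by $p_t^0$ inside $S_t^m$. Smoothness and Assumption 3 give

$$\begin{aligned}d_t\le{}&\|\delta_{\beta(t)}\|+(1+\gamma LB)P_t(B)+\gamma L\sum_{i=1}^Bd_{t-i}+\gamma B\big(\tau+\rho\|\nabla F(\tilde x_t)\|\big)\\&+\frac\gamma M\sum_m\|S_t^m(p_t^0)\|+2\gamma LB\|\tilde x_t-p_t^0\|.\end{aligned}$$

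The third term has norm at most $\sqrt2\theta\|d\|_\omega\le\|d\|_\omega/2$, so it can be moved to the left. We bound the others by (4), (6), (7), Lemma 7 and (d):

$$L\|d\|_\omega\lesssim\gamma L\big(\Sigma+\nu\sqrt B+\tau B\big)+\theta G.$$

**Getting the convergence rate.** Let $\Sigma'=\Sigma$ for minibatch RR, and $\Sigma'=\Sigma+\nu\sqrt B+\tau B$ for local RR. By (8), there is a universal constant $C$ with

$$\|\varepsilon\|_\omega\le C\theta G+C\gamma L\Sigma'/\theta.$$

Fix $\theta=\min\{1/4,1/(2C)\}$. Then $\|\varepsilon\|_\omega^2\le G^2/2+O(\gamma^2L^2\Sigma'^2)$, and (5) gives

$$\mathbb E[F(x_n)]-F^*\le\frac{F(x_0)-F^*}{T^2}+O\Big(\frac{\gamma^2L^2\Sigma'^2}\mu\Big).$$

Since $W\le N$ and $W\le1/(\gamma L)\le NK/\kappa$, we have $V(W)\le\nu^2D_{\rm eff}+H\lambda^2MN$. Substituting this and the value of $\gamma$ proves all three theorems. ∎

### B.3 Proofs of the rounding lemmas

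**Proof of Lemma 6.** Let $D_I$ be the number of labels present in $A$. We first show that there are at most $2D_I$ pair moves.

When the cycle moves end, let the graph have $E$ edges, incident to $M'$ machines and $D'$ labels. Suppose that $E>M'+2D'$. Deleting a machine of degree at most one, or a label of degree at most two, preserves this inequality. Repeated deletion thus leaves a nonempty graph in which machines have degree at least two and labels have degree at least three.

From any label of this graph there are at least $3\cdot2^{H-1}>D$ non-backtracking walks of length $2H$. Two of them end at the same label. Their union then contains a cycle of at most $4H$ edges, a contradiction. Hence $E-M'\le2D_I$. A machine with $k$ edges needs at most $k-1$ pair moves, which proves the claim.

Now $M\xi_I(x)$ is the total change of the martingale $\sum_ay_a\nabla f_a(x)$. Its conditional mean is zero, and its second moment is the sum of those of the increments.

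- A pair move adds $\alpha(\nabla f_a(x)-\nabla f_b(x))$, with $a,b$ on one machine. Here $|\alpha|\le1$, and $\alpha$ has conditional variance $\alpha_+\alpha_-\le1/4$. By Assumption 1, pair moves contribute at most $2\nu^2\mathbb ED_I$ in total.
- A cycle move of size $\alpha$ through $k\le2H$ labels adds a vector of norm at most $2\lambda k|\alpha|$. It changes $y$ by a vector $\Delta y$ with $\|\Delta y\|^2=2k\alpha^2$. Its squared norm is therefore at most $4H\lambda^2\|\Delta y\|^2$. Over all moves, $\sum\mathbb E\|\Delta y\|^2\le M|I|/4$. Cycle moves thus contribute at most $H\lambda^2M|I|$.

Each copy reaches $I$ with probability $|I|/N$, so $\mathbb ED_I\le\sum_j\min\{1,r_j|I|/N\}$. This proves the second-moment bound.

If $\lambda=0$, cycle moves leave the function $\sum_ay_a\nabla f_a$ unchanged. Then $M\xi_I$ is a sum of at most $2D$ functions, each $2L$-Lipschitz. ∎

**Proof of Lemma 7.** For a copy $a$ on machine $m$ that is currently assigned to node $I$, put $q_a=|\mathcal T\cap I|/|I|$. While $I$ is being split, put

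$$q_a=y_a\frac{|\mathcal T\cap I^-|}{|I^-|}+(1-y_a)\frac{|\mathcal T\cap I^+|}{|I^+|}.$$

The two definitions agree at the start and end of each split. Thus $q_a$ is a martingale that runs from $|\mathcal T|/N$ to the indicator that $a$ is used in $\mathcal T$.

The martingale $\sum_aq_a(\nabla f_a(x)-\nabla F^m(x))$ starts at zero and ends at the sum in the lemma. A move changes at most two of these $q_a$, so its increment has squared norm at most $2\nu^2\|\Delta q\|^2$. Finally, $\sum\mathbb E\|\Delta q\|^2$ is the total variance of the $N$ indicators, which is at most $|\mathcal T|$. ∎

## C Proof of lower bound for every placement (Theorem 4)

In Appendices C and D, $t$ counts communication rounds, $R=N/B$, and $\eta=B\gamma$. We will use the inequality

$$(k-s)^2\ge|k|/4\qquad\text{for }k\in\mathbb Z,\ |s|\le1/2.\tag{9}$$

### C.1 An integrality bound

Let $\bar r_j=r_j/R$ and $U_0=\lceil RK/\kappa\rceil\le2RK/\kappa$. Call label $j$ *rare* if $U_0\bar r_j\le1/2$; rare labels are light. Define

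$$\phi_j=(e_j,\mathbf 1\{j\text{ is rare}\})\in\mathbb R^{D+1},\qquad\psi(k)=\min_{u\in\mathbb Z^D}\Big\|\sum_j(u_j-k\bar r_j)\phi_j\Big\|.$$

The triangle inequality gives $\psi(k+k')\le\psi(k)+\psi(k')$.

**Lemma 8.** *Some $k_0\in[U_0]$ satisfies $\psi(k_0)\ge\sqrt{D_{\rm light}}/9$.*

*Proof.* Let $D_0=U_0\sum_{j\text{ rare}}\bar r_j$, and let $D_1$ count the light labels that are not rare. Then $D_{\rm light}\le D_0+D_1$.

Suppose first that $D_0\ge D_{\rm light}/2\ge1/2$. For $u\in\mathbb Z^D$, write $s=\sum_{j\text{ rare}}u_j$. By (9), the squared norm in the definition of $\psi(U_0)$ is at least

$$\frac s4+(s-D_0)^2\ge\frac{D_0}4-\frac1{64}\ge\frac{D_{\rm light}}{16}.$$

Otherwise $D_1\ge D_{\rm light}/2$. Each of these $D_1$ labels has $1/(2U_0)<\bar r_j\le1/2$. Using $\sin(\pi\bar r_j)\ge2\bar r_j$, we get

$$\sum_{k=1}^{U_0}\sin^2(\pi k\bar r_j)=\frac{2U_0+1}4-\frac{\sin((2U_0+1)\pi\bar r_j)}{4\sin(\pi\bar r_j)}\ge\frac{U_0}4.$$

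Since $\operatorname{dist}(s,\mathbb Z)\ge|\sin\pi s|/\pi$, the average of $\psi(k)^2$ over $[U_0]$ is at least $D_1/(4\pi^2)\ge D_{\rm light}/80$. ∎

### C.2 The construction

Set

$$\epsilon=\frac{\nu\sqrt{D_{\rm light}}}{3000\mu T},\qquad w_0=\frac{\kappa\epsilon}{64}\ge2\epsilon.$$

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=\frac L4\min\{s_+,\epsilon\}$.

The radius of the bottleneck is a function $\chi$ with $\chi(w)=\epsilon$ for $w\le w_0-2\epsilon$. Its derivative equals one on $[w_0-\epsilon,w_0]$, vanishes outside $[w_0-2\epsilon,w_0+\epsilon]$, and is linearly interpolated in between. Thus $\epsilon\le\chi\le3\epsilon$.

With the cone $\mathcal C=\{(z,w):\|z\|\le w\}$, define on $\mathbb R^{D+1}\times\mathbb R\times\mathbb R$

$$F(z,w,y)=4\mu\big(w^2+\operatorname{dist}((z,w),\mathcal C)^2\big)+\Phi(\|z\|-\chi(w))+\frac L2y^2.\tag{10}$$

Its unique minimizer is the origin, and $F^*=0$. The components are

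$$f_a=F+\frac\nu2\langle\phi_{\ell(a)}-\bar\phi,z\rangle,\qquad\bar\phi=\frac1{MN}\sum_jr_j\phi_j.\tag{11}$$

They average to $F$ and have $\lambda=0$. Assumption 1 holds because $\|\phi_j-\phi_{j'}\|\le2$. We start at $(0,w_0,w_0\sqrt{2/\kappa})$, where $F=5\mu w_0^2$.

**Smoothness.** The squared distance to a convex set has a $2$-Lipschitz gradient, so the first term of (10) is $16\mu$-smooth. The second term vanishes for $\|z\|\le\epsilon$. Its gradient is locally Lipschitz, and almost everywhere its Hessian has norm at most $\frac L4\cdot2+\frac{L\epsilon}4\cdot\frac1\epsilon=\frac{3L}4$. The last term involves a separate coordinate. Hence $F$ and all $f_a$ are $L$-smooth.

**The PŁ condition.** The $y$-term satisfies it separately, so we omit that term here. Write

$$g=\|\nabla F\|,\quad\varphi=\|\nabla_zF\|,\quad q=(\|z\|-w)_+,\quad h=\Phi'(\|z\|-\chi(w)).$$

The $\Phi$-term is at most $h\|z\|\le h(q+|w|)$.

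If $\|z\|\ge-w$, the squared distance to $\mathcal C$ is $q^2/2$, and

$$\varphi=4\mu q+h,\qquad\partial_wF=8\mu w-4\mu q-h\chi'(w).\tag{12}$$

It follows that $8\mu|w|\le|\partial_wF|+\varphi\le\sqrt2g$. Therefore

$$F\le4\mu w^2+(2\mu q^2+hq)+h|w|\le\frac{(1+1+\sqrt2)g^2}{8\mu}\le\frac{g^2}{2\mu}.$$

If $\|z\|<-w$, the squared distance is $\|z\|^2+w^2$, and $\chi'(w)=0$. Then $\partial_wF=16\mu w$ and $\varphi=8\mu\|z\|+h$, so

$$F\le8\mu w^2+4\mu\|z\|^2+h\|z\|\le\frac{g^2}{16\mu}.$$

It remains to show that $F\ge\mu w_0^2$ at every round $t\le RK$.

### C.3 Lower bound for $\eta\ge\frac2L$ and for $\eta\le\frac1{16\mu RK}$

If $\eta\ge2/L$, then $|y_t|$ never decreases, and $F\ge\frac L2y_0^2=\mu w_0^2$.

If $\eta<2/L$, then (12) shows by induction that

$$w_{t+1}\ge(1-8\eta\mu)w_t>0.\tag{13}$$

For $\eta\le1/(16\mu RK)$ this gives $w_t\ge w_0/2$, and so $F\ge4\mu w_t^2\ge\mu w_0^2$.

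### C.4 Lower bound for $\frac1{16\mu RK}<\eta<\frac2L$

Let $U=\lfloor4/(\eta L)\rfloor\ge2/(\eta L)$. The integer $k_0$ of Lemma 8 is a sum of

$$\lceil k_0/U\rceil\le1+\eta\mu RK\le17\eta\mu RK$$

integers from $[U]$. By subadditivity, some $k\in[U]$ has $\psi(k)\ge\sqrt{D_{\rm light}}/(153\eta\mu RK)$.

Write the update as $z_{t+1}=z_t-\eta\nabla_zF-\eta\zeta_t$. Suppose that label $j$ is used $u_j$ times in some $k$ consecutive rounds. Over those rounds,

$$\sum_t\zeta_t=\frac\nu{2MB}\sum_j(u_j-k\bar r_j)\phi_j.$$

Whatever the permutations are, we conclude that

$$\eta\Big\|\sum_t\zeta_t\Big\|\ge\frac{\nu\sqrt{D_{\rm light}}}{306\mu T}\ge9\epsilon.\tag{14}$$

We claim that every block of $2k$ consecutive rounds satisfies

$$\sum_t\varphi_t\ge kL\epsilon/4.\tag{15}$$

Divide the block into $k$ pairs $(t,t+k)$. At a round with $\|z\|\ge4\epsilon$ we have $h=L\epsilon/4$, so (15) holds if every pair contains such a round. Otherwise some pair has $\|z_{t+k}-z_t\|<8\epsilon$. Then (14) forces $\eta\sum\varphi_t\ge\epsilon$, and (15) follows from $k\eta L\le4$.

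Now suppose that $t_2$ is the first round with $w_{t_2}<w_0-\epsilon$. Let $t_1<t_2$ be the last round before it with $w_{t_1}\ge w_0$. Since $8\mu w_0=L\epsilon/8$, inequality (13) gives $w_{t_1+1}\ge w_0-\eta L\epsilon/8$.

For $t_1<t<t_2$, we have $w_t\in[w_0-\epsilon,w_0)$, so $\chi'(w_t)=1$. By (12),

$$w_{t+1}-w_t\ge\eta(\varphi_t-L\epsilon/8).$$

By (15), each full block of $2k$ such rounds makes a nonnegative total change. At most $2k-1$ rounds are left over. Hence

$$w_{t_2}\ge w_0-2k\eta L\epsilon/8\ge w_0-\epsilon,$$

a contradiction. So $w_t\ge w_0-\epsilon\ge w_0/2$ throughout, and

$$F\ge\mu w_0^2=\frac{L^2\epsilon^2}{4096\mu}=\Theta\Big(\frac{L^2\nu^2D_{\rm light}}{\mu^3T^2}\Big).\qquad∎$$

## D Proof of lower bound for blind schemes (Theorem 5)

Use (10) and (11) with $\Phi\equiv0$, $\phi_j=e_j\in\mathbb R^{2N}$ and $w_0=\nu/\mu$. The checks in Appendix C.2 and the argument of Appendix C.3 remain valid. We may therefore assume that $1/(16\mu RK)<\eta<2/L$. Put

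$$k=\min\big\{\lfloor R/2\rfloor,\lfloor1/(64\eta\mu)\rfloor\big\}\ge1.$$

**The noise does not cancel.** Condition on the seed, and fix $k$ consecutive rounds. Let $\Lambda_m$ be the label set of machine $m$, and let $u_{mj}\in\{0,1,2\}$ count its uses of label $j$ in these rounds. Then

$$\sum_t\zeta_t=\frac\nu{2MB}\sum_mX_m,\qquad X_m=\sum_{j\in\Lambda_m}(u_{mj}-k/R)e_j.$$

The $X_m$ are independent because the scheme is blind. The counts $u_{mj}$ sum to $kB$ and have average $k/R\le1/2$ over $\Lambda_m$. With (9), this gives $kB/4\le\|X_m\|^2\le2kB$.

Each coordinate of $X_m$ is nonzero with probability at most $1/2$. By Cauchy–Schwarz, $\|\mathbb EX_m\|^2\le\frac12\mathbb E\|X_m\|^2$. Thus $Y=\sum_m(X_m-\mathbb EX_m)$ satisfies

$$s^2:=\mathbb E\|Y\|^2\ge MkB/8,\qquad\mathbb E\|Y\|^4\le3s^4+8kBs^2\le67s^4.$$

Hölder's inequality gives $\mathbb E\|Y\|\ge s/9$. Also $\mathbb E\|\sum_mX_m\|\ge\frac12\mathbb E\|Y\|$. Hence any $k$ consecutive rounds satisfy

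$$\mathbb E\Big\|\sum_t\zeta_t\Big\|\ge\sigma:=\frac\nu{108}\sqrt{\frac k{MB}}.$$

**The noise causes drift.** By (12), (13) and $h=0$,

$$\varphi_t\le4\mu\|z_t\|,\qquad w_{t+1}\ge(1-12\eta\mu)w_t+4\eta\mu\|z_t\|.$$

Take a block of $2k$ rounds, and let $Z$ be the sum of $\mathbb E\|z_t\|$ over it. For each $t$ in its first half, the update of $z$ gives

$$\eta\sigma\le\mathbb E\|z_t\|+\mathbb E\|z_{t+k}\|+4\eta\mu Z.$$

Summing over these $t$ yields $Z\ge k\eta\sigma/2$. Since $(1-12\eta\mu)^{2k}\ge1-24\eta\mu k\ge1/2$, a block starting at round $t$ satisfies

$$\mathbb Ew_{t+2k}\ge(1-24\eta\mu k)\,\mathbb Ew_t+\eta\mu k\cdot\eta\sigma.$$

By induction, $\mathbb Ew_t\ge\min\{w_0,\eta\sigma/24\}$ whenever $2k$ divides $t$. The remaining rounds lose at most a factor of two. Finally,

$$\eta^2k\gtrsim\min\{\eta^2R,\eta/\mu\}\gtrsim\frac1{\mu^2RK^2}.$$

At the last iterate, Jensen's inequality therefore gives

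$$\mathbb EF\ge4\mu(\mathbb Ew_{RK})^2\gtrsim\frac{\nu^2}{\mu MNK^2}.\qquad∎$$
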